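# How Long to Estimate Sparse MIMO Channels at a Given SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analog MIMO link learns its channel by a sweep, which measures every transmit beam against every receive beam. Shabara, Koksal and Ekici showed that a sweep with a fixed restricted isometry constant needs $\Omega(k^2\log\frac{n_t}{k}\log\frac{n_r}{k})$ measurements, for $k$ paths and $n_t,n_r$ antennas. We determine how many measurements estimation itself needs, with unit-norm beams and Gaussian noise. We assume on-grid paths, $k\to\infty$, and polynomially related array sizes that are at least $k^{1+\Omega(1)}$. The sweep is non-adaptive and may be randomized, and the relative error must vanish in probability for every channel with SNR at least $\rho$. If $S=\rho k\ln(n_tn_r)\to\infty$, the optimum number of measurements is

$$
\frac{(1+o(1))\,k^2}{\big(1-S^{-1/\ln(n_t/k)}\big)\big(1-S^{-1/\ln(n_r/k)}\big)} .
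$$

At any fixed SNR, this is smaller than the restricted isometry bound by a factor of order $\ln^2 S$. The estimator that attains it uses exhaustive search.

## I. Introduction

A transceiver with one RF chain observes a MIMO channel through one pair of beams at a time. In a sweep, the transmitter (TX) uses $m_t$ beams, the receiver (RX) uses $m_r$ beams, and all $m=m_tm_r$ pairs are measured. The sensing matrix is then a Kronecker product, which limits how much can be gained from channel sparsity.

Shabara, Koksal and Ekici [1] quantified this limit through the Restricted Isometry Property (RIP). They proved that RIP of order $2k$ with a fixed constant requires $m=\Omega(k^2\log\frac{n_t}{k}\log\frac{n_r}{k})$, and proposed this as the benchmark for channel estimation. Related RIP results appear in [2]–[5], and [6] treats supports that are spread over rows and columns. However, RIP is only a sufficient condition for estimation, and these bounds do not involve the signal-to-noise ratio (SNR).

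For sparse vectors, SNR is known to compensate for missing measurements. Verzelen [7] showed that, far below the RIP sample size, the best possible risk is exponential in $k\log(n/k)/m$, with an undetermined constant in the exponent. At linear sparsity, Reeves and Gastpar [8] gave a capacity bound for arbitrary matrices, and a stronger bound for i.i.d. matrices that accounts for the unknown amplitudes. Reeves, Xu and Zadik [9] found a sharp threshold for binary signals and Gaussian matrices. None of these results covers sweeps, and we know of no earlier determination of the optimum sweep length at a fixed SNR, even in order of magnitude.

In this paper we characterize the feasible pairs $(m_t,m_r)$ at every SNR, under the assumptions in the abstract. Let $\Gamma=\rho m/(k\ln(n_tn_r))$. Estimation requires $\Gamma\to\infty$ and

$$
m_i\ge\frac{(1-o(1))\,k}{1-\Gamma^{-1/\ln(n_i/k)}},\qquad i\in\{t,r\}.
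$$

A randomized sweep succeeds whenever $\Gamma\to\infty$ and both inequalities hold with a fixed relative margin. The two sides are coupled through $\Gamma$, since beams added at one end raise the SNR seen by the other. It follows that the order in [1] is necessary for estimation when $S$ is bounded, and is not necessary when $S\to\infty$, even for deterministic sweeps.

The lower bound differentiates mutual information with respect to SNR, as in [10], and uses a regularized form of maximal-volume selection [11]. The construction gives different directions different gains, an idea used in superposition coding [12] and support detection [13]. Here it must work for arbitrary unknown path gains, and the losses at TX and RX must be kept from multiplying.

*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm. A vector or matrix is $k$-sparse if it has at most $k$ nonzero entries. Information is in nats, and $[n]=\{1,\dots,n\}$. Asymptotic statements refer to a sequence of problem instances, and inequalities in asymptotic proofs are claimed for all large instances. Implied constants may depend on the fixed parameters $\epsilon$ and $\zeta$ below, but never on the channel.

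## II. System Model

We use the model of [1]. The channel is $Q=U_rQ^aU_t^H$, where $U_t,U_r$ are unitary DFT matrices and $Q^a\in\mathbb C^{n_r\times n_t}$ is $k$-sparse. The precoders and combiners are the columns of $F\in\mathbb C^{n_t\times m_t}$ and $W\in\mathbb C^{n_r\times m_r}$. They have unit norm and may be repeated. RX observes $Y=W^HQF+N$, where $N$ has i.i.d. $\mathcal{CN}(0,1)$ entries.

Put $X=Q^a/\sqrt{n_tn_r}$, $A=\sqrt{n_r}\,W^HU_r$ and $B=\sqrt{n_t}\,(U_t^HF)^T$. Then

$$
Y=AXB^T+N, \tag{1}
$$

and $\|X\|^2$ is the average SNR per antenna pair. A beam of smaller norm can be simulated by scaling its measurements and adding noise. So the only constraint is that the rows of $A$ and $B$ have squared norms at most $n_r$ and $n_t$, respectively.

The pair $(A,B)$ may depend on a random seed, which is known at both ends and is independent of $X$ and $N$.

**Asymptotic Regime:** Write $L=\ln(n_tn_r)$ and $L_i=\ln(n_i/k)$ for $i\in\{t,r\}$. Throughout, we assume that for a fixed $\epsilon>0$,

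$$
k\to\infty,\qquad L_t,L_r\ge\epsilon L. \tag{2}
$$

The second condition holds when $n_t,n_r\ge k^{1+\Omega(1)}$, as in [1], and $\ln n_t=\Theta(\ln n_r)$. The SNR level $\rho>0$ may vary arbitrarily along the sequence.

## III. Problem Formulation

We first collect two standard tools, and then define the estimation task.

### A. Compressed Sensing Background

The first tool is the usual net argument [14].

**Lemma 1.** *Let $G$ be $p\times n$ with i.i.d. $\mathcal{CN}(0,1)$ entries, $n\ge2$.*

*(a) With probability at least $1-e^{-p}$, all $2k$-sparse $v$ satisfy $\|Gv\|^2\le C(p+k\ln n)\|v\|^2$, where $C$ is absolute.*

*(b) Fix a subspace of dimension at most $d$, and let $0<\eta\le R$. The probability that $\|Gv\|\le R\sqrt p$ for all its unit vectors, and $\|Gv\|\le\eta\sqrt p$ for one of them, is at most $(3R/\eta)^{2d}(4e\eta^2)^p$.*

*Proof.* For a unit vector $v$, $\|Gv\|^2$ is a sum of $p$ independent unit exponentials. Hence

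$$
\Pr[\|Gv\|^2\le xp]\le(ex)^p,\qquad \Pr[\|Gv\|^2\ge x]\le2^pe^{-x/2}. \tag{3}
$$

For $\beta\le1$, the unit sphere of $\mathbb C^d$ has a $\beta$-net of size at most $(3/\beta)^{2d}$. For (a), take $\beta=1/2$ on each of at most $n^{2k}$ supports. The operator norm is at most twice the maximum over the net. For (b), take $\beta=\eta/R$. Some net point then has $\|Gv\|\le2\eta\sqrt p$. ∎

The second tool is the basic inequality for least squares.

**Lemma 2.** *Fix $A$, $B$, a set $\mathcal C$ of $k$-sparse matrices, and $X\in\mathcal C$. Let $Y=AXB^T+\sigma N$, and let $\hat X\in\mathcal C$ minimize $\|Y-A\hat XB^T\|^2$ to within $\sigma^2$. With probability at least $1-e^{-kL}$,*

$$
\|A(\hat X-X)B^T\|^2=O(\sigma^2kL).
$$

*Proof.* The matrix $Z=A(\hat X-X)B^T$ satisfies $\|Z\|^2\le2\sigma|\langle N,Z\rangle|+\sigma^2$. It lies in one of at most $e^{kL}$ fixed subspaces of dimension at most $2k$. By (3), with the stated probability, the projection of $N$ on each of them has squared norm at most $8kL$. ∎

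### B. The Problem

**Definition III.1.** The sizes $(m_t,m_r)$ are *feasible* if there are sweeps of these sizes and estimators $\hat X$ such that, for every fixed $\beta>0$,

$$
\sup_X\ \Pr\big[\|\hat X-X\|^2>\beta\|X\|^2\big]\to0 .
$$

The supremum is over all $k$-sparse $X$ with $\|X\|^2\ge\rho$. The probability is over the noise and the seed. The design may depend on $k$ and $\rho$.

No assumption is made on the positions or relative strengths of the paths. Our results are stated in terms of

$$
\Gamma=\frac{\rho\,m_tm_r}{kL},\qquad \mu_i(x)=\frac{k}{1-x^{-1/L_i}}\quad(x>1).
$$

The function $1-e^{-u}$ is concave and lies between $u/(1+u)$ and $\min(1,u)$. Thus, for $0<c\le1$,

$$
\max\Big(k,\frac{kL_i}{\ln x}\Big)\le\mu_i(x)\le k+\frac{kL_i}{\ln x},\qquad
\mu_i(x)\le\mu_i(x^c)\le\frac{\mu_i(x)}{c}. \tag{4}
$$

## IV. Lower Measurement Bound

Suppose that all paths share one angle of arrival. The RX beams then cannot tell the paths apart, which is why each side needs at least about $k$ beams. They do, however, repeat each observation, raising its SNR from $\rho$ to about $\rho m_r$. The RIP bound does not see this gain.

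### A. Main Results: An Exact Measurement Bound

Let $q=\lfloor n_t/k\rfloor\ge3$ and $\lambda=\ln q$. Choose $k$ disjoint blocks of $q$ indices in $[n_t]$. For $b\in[k-1]$, let $s_b$ be uniform in block $b$ and let $g_b\sim\mathcal{CN}(0,1)$, all independently. Write $s=(s_b)$, and let $v_b$ be column $s_b$ of $B$.

**Lemma 3** (Information About Path Locations). *Fix any $B\in\mathbb C^{m_t\times n_t}$ with $\|B\|^2\le m_tn_t$. Let $y=\sqrt\gamma\sum_bg_bv_b+\nu$, with independent $\nu\sim\mathcal{CN}(0,I)$, and put $J(\gamma)=I(s;y)$. For all $\gamma\ge0$,*

$$
J(\gamma)\le m_t\ln(1+2k\gamma), \tag{5}
$$

$$
J(\gamma)\le m_t\lambda\big(1-(1+k\gamma)^{-1/\lambda}\big)+2k\sqrt\lambda+2m_t. \tag{6}
$$

Inequality (5) is the usual capacity bound. Inequality (6) reflects an additional cost: each path that has been located occupies one dimension, and further SNR in that dimension only refines its amplitude. The proof is in Appendix A.

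**Theorem 4** (Main Theorem). *Assume (2). If $(m_t,m_r)$ is feasible, then*

$$
\boxed{\ \Gamma\to\infty,\qquad m_t\ge(1-o(1))\,\mu_t(\Gamma),\qquad m_r\ge(1-o(1))\,\mu_r(\Gamma).\ }
$$

*Proof.* Fix $\alpha\in(0,1]$ and draw a row index $\ell$ uniformly from $[n_r]$. In row $\ell$, place the entries $\sqrt{\alpha\rho/k}\,g_b$ in columns $s_b$, and the entry $\sqrt\rho$ in a fixed column of block $k$. All other entries of $X$ are zero. Then $X$ is $k$-sparse, $\|X\|^2\ge\rho$, and $\|X\|^2\le3\rho$ with probability $1-o(1)$. Feasibility gives $\|\hat X-X\|^2/\rho\to0$ in probability.

Reveal $\ell$ to the receiver. Let $\hat s_b$ index an entry of largest modulus in row $\ell$ and block $b$ of $\hat X$. If $\hat s_b\ne s_b$, that block contributes at least $\alpha\rho|g_b|^2/(2k)$ to the squared error. For any $\beta>0$, the number of wrong blocks is therefore at most

$$
\#\{b:|g_b|^2\le\beta\}+\frac{2k\|\hat X-X\|^2}{\alpha\beta\rho}.
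$$

The first term has mean at most $\beta k$. Since $\beta$ is arbitrary, the expected fraction of wrong blocks tends to zero. Fano's inequality, applied to each block, gives

$$
I(s;Y\mid\ell,\text{seed})\ge(1-o(1))\,k\lambda. \tag{7}
$$

Condition on $\ell$ and the seed, and subtract the known path from $Y$. Let $a$ be column $\ell$ of $A$. The component of $Y$ along $a$ is a sufficient statistic. It is the observation of Lemma 3 with $k\gamma=\alpha\rho\|a\|^2$. We have $\mathbb E\|a\|^2\le m_r$, and the bounds (5) and (6) are concave and increasing in $\gamma$. By Jensen's inequality, both apply to the left side of (7) with $k\gamma=\alpha\rho m_r$.

From (5) we get $(1-o(1))k\lambda\le2\alpha\rho m$. Since $\lambda=L_t-o(1)$, this gives $\liminf\Gamma\ge\epsilon/(2\alpha)$. As $\alpha$ is arbitrary, $\Gamma\to\infty$.

From (6) with $\alpha=1$ we get

$$
(1-o(1))\,k\le m_t\Big[1-(1+\rho m_r)^{-1/\lambda}+\frac2\lambda\Big]. \tag{8}
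$$

Put $\theta=kL/m_t$, so that $\rho m_r=\Gamma\theta$. The bracket is at most $(\ln(1+\Gamma\theta)+2)/\lambda$. Hence $\theta=O(\ln(1+\Gamma\theta)+1)$, which forces $\theta=O(\ln\Gamma)$. It follows that $\ln(1+\rho m_r)\le(1+o(1))\ln\Gamma$.

By (4), $2/\lambda=o(k/\mu_t(\Gamma))$, and the bracket in (8) is at most $(1+o(1))k/\mu_t(\Gamma)$. This proves the bound on $m_t$. Transposing (1) proves the bound on $m_r$. ∎

### B. Tightness of the Measurement Bound

We now construct a sweep that meets both bounds at once. Assume $\Gamma\to\infty$, fix $\zeta\in(0,1/10]$, and write $\mu_i=\mu_i(\Gamma)$.

Each side attenuates the directions by random factors of up to nearly $\Gamma$, which spreads the paths over many power levels. If all beams did this, some paths would be attenuated by nearly $\Gamma^2$. Each side therefore also has a small set of unattenuated beams. Our analysis uses only the measurements in which exactly one of the two beams belongs to such a set.

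**Attenuations:** For each side $i$, we define numbers $\Delta_i,P_i$ and attenuation exponents $u_{ij}$, $j\in[n_i]$.

- *Case 1: $\ln\Gamma<\zeta L_i$.* Put $u_{ij}=0$, $\Delta_i=(1-\zeta)\ln\Gamma$ and $P_i=k+kL_i/\Delta_i$.
- *Case 2: $\ln\Gamma\ge\zeta L_i$.* Put $V=(1-2\zeta)\ln\Gamma$ and $\kappa_i=1/(1-e^{-V/L_i})$. Draw the $u_{ij}$ independently from $[0,V]$ with distribution function $\Phi(u)=\kappa_i(1-e^{-u/L_i})$. Put $\Delta_i=\zeta^2L_i$ and $P_i=(1+2\zeta)k\kappa_i$.

In Case 1 we have $k\le\zeta\mu_i$, and in Case 2 we have $k\kappa_i=\mu_i(\Gamma^{1-2\zeta})$. So in both cases (2) and (4) give

$$
\mu_i\le P_i\le(1+5\zeta)\mu_i,\quad \Delta_i\to\infty,\quad kL=O(P_i\Delta_i),\quad u_{ij}+\Delta_i\le(1-\zeta)\ln\Gamma. \tag{9}
$$

**Beams:** Let $E_i=\operatorname{diag}(e^{-u_{ij}/2})_j$, $p_i=\lceil(1+\zeta)P_i\rceil$ and $p_i'=\lceil\zeta\mu_i\rceil$. Define

$$
A=\begin{pmatrix}A_0\\G_rE_r\end{pmatrix},\qquad B=\begin{pmatrix}B_0\\G_tE_t\end{pmatrix}. \tag{10}
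$$

The matrices $A_0,B_0,G_r,G_t$ have $p_r',p_t',p_r,p_t$ rows, respectively. Their entries are i.i.d. $\mathcal{CN}(0,1)$, independent of the attenuations.

The estimator will consider only candidates whose attenuated entries are not crowded at any one power level.

**Definition IV.1.** For $z\in\mathbb C^{n_i}$, let $c_z(\tau)=\#\{j:|z_j|^2>\tau\}$. The vector $z$ is *admissible* for side $i$ if it is $k$-sparse and, for all $\tau>0$,

$$
c_z(\tau)+\frac{L_i}{\Delta_i}\big(c_z(\tau)-c_z(e^{\Delta_i}\tau)\big)\le P_i. \tag{11}
$$

**Lemma 5.** *Fix a $k$-sparse $x\in\mathbb C^{n_i}$. In Case 1, $E_ix$ is admissible. In Case 2, it is admissible with probability $1-e^{-\Omega(k)}$, uniformly in $x$.*

**Lemma 6.** *Fix a $k$-sparse $z\in\mathbb C^{n_i}$. For large instances, with probability at least $1-2e^{-p_i}$, every admissible $z'$ satisfies*

$$
\|G_i(z'-z)\|^2\ge p_ie^{-\Delta_i}\|z'-z\|^2.
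$$

The last lemma combines what is learned on the two sides.

**Lemma 7.** *Let $0<\eta\le R$. Suppose that $\|A'v\|\ge\eta\|v\|$ and $\|B'v\|\ge\eta\|v\|$ for all $\sqrt{2k}$-sparse $v$ of the appropriate length, and that $\|B'v\|\le R\|v\|$ for all $2k$-sparse $v$. Then every $2k$-sparse matrix $D$ satisfies*

$$
\|D\|\le\frac{2R}{\eta^2}\big(\|A'D\|+\|DB'^T\|\big).
$$

These three lemmas are proved in Appendices B–D.

**Theorem 8.** *Assume (2). If $\Gamma\to\infty$ and $\liminf m_i/\mu_i(\Gamma)>1$ for both $i\in\{t,r\}$, then $(m_t,m_r)$ is feasible.*

*Proof.* Choose $\zeta$ so that $m_i\ge(1+8\zeta)\mu_i$ on both sides. By (9), $p_i+p_i'\le m_i$.

*The sweep.* Use the beams (10), scaled by $1/\sqrt2$. A scaled row on side $i$ violates the norm constraint with probability at most $(2/e)^{n_i}$, and there are $O(n_i\ln n_i)$ rows. So a violation has probability $o(1)$, and in that event we use arbitrary beams. Repeat each beam $\lfloor m_i/(p_i+p_i')\rfloor$ times, average the repeated measurements, and rescale. We obtain

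$$
Y=AXB^T+\sigma N,\qquad\sigma^2=O(\mu_t\mu_r/m).
$$

*The estimator.* Let $\mathcal C$ consist of the $k$-sparse $X'$ for which every row of $A_0X'E_t$ is admissible for side $t$ and every column of $E_rX'B_0^T$ is admissible for side $r$. It contains $0$ and does not depend on the noise. Let $\hat X$ be the estimator of Lemma 2 over $\mathcal C$.

Fix the true $X$. The rows of $A_0X$ are $k$-sparse and independent of $(E_t,G_t)$. If side $t$ is in Case 2, then $\ln\Gamma=\Omega(L)$, so there are only $p_r'=O(k)$ such rows. The symmetric statements hold for the columns of $XB_0^T$. Lemma 5 and a union bound give $X\in\mathcal C$ with probability $1-o(1)$.

*The attenuated beams.* Condition on $A_0,B_0,E_t,E_r$, and apply Lemma 6 to each row of $A_0XE_t$ and each column of $E_rXB_0^T$. Since $\mu_t=\Theta(\mu_r)$, the total failure probability is $2p_r'e^{-p_t}+2p_t'e^{-p_r}=o(1)$. By (9), for every $X'\in\mathcal C$, the difference $D=X'-X$ then satisfies

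$$
\begin{aligned}
\|ADB^T\|^2&\ge\|A_0DE_tG_t^T\|^2+\|G_rE_rDB_0^T\|^2\\
&\ge\Gamma^{-1+\zeta}\big(p_t\|A_0D\|^2+p_r\|DB_0^T\|^2\big).
\end{aligned} \tag{12}
$$

*The unattenuated beams.* Let $A'=A_0/\sqrt{p_r'}$ and $B'=B_0/\sqrt{p_t'}$. By (4), $kL/p_i'=O(\ln\Gamma)$. So with probability $1-o(1)$, Lemma 1(a) bounds both matrices on $2k$-sparse unit vectors by some $R\ge1$ with $R^2=O(\ln\Gamma)$.

Put $h=\lfloor\sqrt{2k}\rfloor$ and $\eta^2=\Gamma^{-\zeta/8}$. Then $h=o(p_i')$ and $hL=o(p_i'\ln\Gamma)$. By Lemma 1(b), the lower bound required in Lemma 7 fails on side $i$ with additional probability at most

$$
e^{hL}(3R/\eta)^{2h}(4e\eta^2)^{p_i'}=\Gamma^{-(\zeta/8-o(1))p_i'}=o(1).
$$

Lemma 7 now gives

$$
\|D\|^2\le\Gamma^{\zeta/4+o(1)}\Big(\frac{\|A_0D\|^2}{p_r'}+\frac{\|DB_0^T\|^2}{p_t'}\Big). \tag{13}
$$

*The error.* Both $p_tp_r'$ and $p_rp_t'$ are at least $\zeta\mu_t\mu_r$. Hence (12) and (13) imply

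$$
\|ADB^T\|^2\ge\mu_t\mu_r\,\Gamma^{-1+\zeta/2}\|D\|^2 .
$$

Take $X'=\hat X$ and apply Lemma 2. With probability $1-o(1)$, uniformly in $X$,

$$
\|\hat X-X\|^2=O\Big(\frac{kL}{m}\,\Gamma^{1-\zeta/2}\Big)=O\big(\rho\,\Gamma^{-\zeta/2}\big)=o(\rho).\qquad∎
$$

**Optimum Sweep Length:** It remains to minimize $m_tm_r$ over the feasible sizes.

**Theorem 9.** *Assume (2), and let $S=\rho kL$.*

*(a) Suppose $S\to\infty$, and put*

$$
m^*=\mu_t(S)\,\mu_r(S)=\frac{k^2}{(1-S^{-1/L_t})(1-S^{-1/L_r})}.
$$

*All feasible sizes satisfy $m\ge(1-o(1))m^*$. For every fixed $\beta>0$, there are feasible sizes with $m\le(1+\beta)m^*$ for all large instances.*

*(b) If $S\to\infty$, a deterministic sweep meets Definition III.1 with $m=O(m^*)=o(k^2L_tL_r)$.*

*(c) If $S=O(1)$, all feasible sizes satisfy $m/(k^2L_tL_r)\to\infty$. In this regime, sizes with $m_t=m_r$ are feasible if and only if $\Gamma\to\infty$.*

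*Proof.* We use the identity $\Gamma=Sm/(kL)^2$.

(a) By (4), $m^*\le(kL)^2$. So the lower bound is clear for instances with $m>(kL)^2$. For the others, $\Gamma\le S$, and Theorem 4 gives $m_i\ge(1-o(1))\mu_i(S)$.

Conversely, take $m_i=\lceil(1+\beta')\mu_i(S)\rceil$ with a small fixed $\beta'>0$. By (4), $\Gamma\ge\epsilon^2S/\ln^2S$, and so $\mu_i(\Gamma)\le(1+o(1))\mu_i(S)$. Theorem 8 applies.

(b) Let $A$ and $B$ be Gaussian with $p=\lceil32k(1+L/\ln S)\rceil$ rows each. By (4), $p^2=O(m^*)=o(k^2L_tL_r)$. Apply Lemma 1 with $R^2=O(\ln S)$ and $\eta^2=S^{-1/4}$. The union bound over supports of size $2k$ is

$$
e^{2kL}(3R/\eta)^{4k}(4e\eta^2)^p\le S^{-p/8}.
$$

We may therefore fix $A$ and $B$ that meet the norm constraint after scaling by $1/\sqrt2$, and that multiply the squared norm of every $2k$-sparse vector by at least $pS^{-1/4}$.

If $D$ is $2k$-sparse, so are the rows of $D$ and the columns of $DB^T$. Hence $\|ADB^T\|^2\ge p^2S^{-1/2}\|D\|^2$. By Lemma 2, least squares over all $k$-sparse matrices has squared error $O(kLS^{1/2}/p^2)=O(\rho S^{-1/2}\ln^2S)=o(\rho)$, with probability $1-o(1)$.

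(c) Theorem 4 gives $\Gamma\to\infty$, so $m/(kL)^2=\Gamma/S\to\infty$. Conversely, if $m_t=m_r$ and $\Gamma\to\infty$, then $m_i/(kL)\to\infty$ while $\mu_i(\Gamma)\le kL$. Theorem 8 applies. ∎

**Example 1** (Fixed SNR). Let $\rho>0$ be constant, so that $m^*=\Theta(k^2L_tL_r/\ln^2(kL))$. If $n_t=n_r=k^d$ for a fixed integer $d\ge2$, then

$$
m^*=\frac{(1+o(1))\,k^2}{\big(1-e^{-1/(d-1)}\big)^2}.
$$

For $d=2$ this is about $2.50\,k^2$, whereas a fixed RIP constant requires $\Omega(k^2\ln^2k)$ measurements. If instead $\ln k=o(L)$, then $m^*=(1+o(1))\,k^2L_tL_r/\ln^2(kL)$.

*Remark.* Our results are consistent with the RIP theorem of [1], which implies that the sweeps in Theorem 9(b) have RIP constants tending to one. The leading constant in Theorem 9(a) is attained with a shared seed. For deterministic sweeps we determine only the order.

## V. Conclusion

For on-grid channels in the regime (2), we found matching necessary and sufficient conditions on the sizes of a randomized beam sweep, at every SNR. When $\rho k\ln(n_tn_r)\to\infty$, they give the optimum number of measurements including its leading constant. This number is of smaller order than the RIP benchmark. Two questions are left open: the leading constant for deterministic sweeps, and whether a polynomial-time estimator can attain $m^*$.

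## Appendix A: Proof of Lemma 3

We have $\mathbb E\|\sum_bg_bv_b\|^2\le\|B\|^2/q\le2km_t$. Write $h(\cdot)$ for differential entropy. Since $J\le h(y)-h(\nu)$, the Gaussian maximum-entropy bound gives (5).

For $T\subseteq[k-1]$, define

$$
\Sigma_T=I+\gamma\sum_{b\in T}v_bv_b^H,\qquad\Sigma=\Sigma_{[k-1]},\qquad r(\gamma)=\mathbb E\operatorname{tr}(I-\Sigma^{-1}).
$$

Given $s$, the vector $y$ is $\mathcal{CN}(0,\Sigma)$. The quantity $r(\gamma)$ measures how many dimensions the paths occupy above the noise.

*Step 1: occupied dimensions slow the growth of $J$.* We have $J=h(y)-\mathbb E\ln\det(\pi e\Sigma)$. This is differentiable for $\gamma>0$, since $y$ is a finite mixture of nondegenerate Gaussians with covariances linear in $\gamma$.

Adding independent noise cannot decrease entropy. Therefore

$$
h(y)-m_t\ln\gamma=h\Big(\sum_bg_bv_b+\nu/\sqrt\gamma\Big)
$$

is nonincreasing in $\gamma$. Also $\gamma\frac{d}{d\gamma}\ln\det\Sigma=\operatorname{tr}(I-\Sigma^{-1})$. Thus

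$$
\gamma J'(\gamma)\le m_t-r(\gamma). \tag{14}
$$

*Step 2: location information requires occupied dimensions.* Put $K=\sqrt\lambda$. For each value of $s$, choose a set $T$ maximizing $\ln\det\Sigma_T-|T|\ln K$, and let $\omega_b=\gamma v_b^H\Sigma_T^{-1}v_b$. Adding $b\notin T$ multiplies the determinant by $1+\omega_b$. Removing $b\in T$ multiplies it by $1-\omega_b$. By maximality,

$$
\omega_b\le K-1\quad(b\notin T),\qquad\omega_b\ge1-1/K\quad(b\in T).
$$

Since $\Sigma_T\preceq\Sigma$,

$$
|T|-\frac kK\le\sum_{b\in T}\omega_b=\operatorname{tr}(I-\Sigma_T^{-1})\le\operatorname{tr}(I-\Sigma^{-1}).
$$

Let $Z=(T,(s_b)_{b\in T})$. It is a function of $s$, and it determines $\Sigma_T$. Its entropy satisfies

$$
H(Z)\le k\ln2+\lambda\,\mathbb E|T|\le k\ln2+\lambda r(\gamma)+k\sqrt\lambda.
$$

Conditional mutual information is at most the mean divergence from any reference law that depends only on $Z$. Using $\mathcal{CN}(0,\Sigma_T)$ as the reference,

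$$
\begin{aligned}
I(s;y\mid Z)&\le\mathbb E\big[\operatorname{tr}(\Sigma_T^{-1}\Sigma)-m_t-\ln\det(\Sigma_T^{-1}\Sigma)\big]\\
&\le\mathbb E\sum_{b\notin T}\omega_b\le k(\sqrt\lambda-1).
\end{aligned}
$$

As $J\le H(Z)+I(s;y\mid Z)$, we obtain

$$
J(\gamma)\le\lambda\,r(\gamma)+2k\sqrt\lambda. \tag{15}
$$

*Step 3: integration.* Let $u=\ln(k\gamma)$ and $M=m_t+2k/\sqrt\lambda$. By (14) and (15), $dJ/du\le M-J/\lambda$. For $u\le0$, (5) gives $J\le2m_t$, which implies (6). For $u>0$, integrating from $0$ gives

$$
J\le M\lambda\,(1-e^{-u/\lambda})+2m_t,
$$

which also implies (6). ∎

## Appendix B: Proof of Lemma 5

In Case 1, the left side of (11) is at most $k+kL_i/\Delta_i=P_i$.

In Case 2, write $\Delta=\Delta_i$, and extend $\Phi$ by $0$ on the left and by $1$ on the right. Then $\Phi+L_i\Phi'\le\kappa_i$ almost everywhere. Averaging over $[u-\Delta,u]$ gives

$$
\Phi(u-\Delta)+\frac{L_i}{\Delta}\big(\Phi(u)-\Phi(u-\Delta)\big)\le\kappa_i.
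$$

In particular $\Phi(u)-\Phi(u-\Delta)\le\zeta^2\kappa_i$. Hence, for every real $u$,

$$
\Phi(u)+\frac{L_i}{\Delta}\big(\Phi(u)-\Phi(u-\Delta)\big)\le(1+\zeta^2)\kappa_i. \tag{16}
$$

For $z=E_ix$ we have $\mathbb E\,c_z(\tau)=\sum_{j:x_j\ne0}\Phi(\ln(|x_j|^2/\tau))$. Summing (16) over the support of $x$ shows that the left side of (11) has mean at most $(1+\zeta^2)k\kappa_i$, whatever the magnitudes of the entries of $x$.

Let $\xi=\zeta^3/3$. Both $c_z$ and its mean are nonincreasing, they have the same limits at $0$ and $\infty$, and the mean is continuous. Choose at most $2/\xi$ thresholds that divide $(0,\infty)$ into intervals on which the mean varies by at most $\xi k/2$. Hoeffding's inequality at these thresholds, together with monotonicity, gives

$$
\sup_{\tau>0}|c_z(\tau)-\mathbb E\,c_z(\tau)|\le\xi k
$$

except with probability at most $(4/\xi)e^{-\xi^2k/2}$. On this event, the left side of (11) exceeds its mean by at most $\xi k(1+2\zeta^{-2})\le\zeta k$. It is therefore at most $P_i$. ∎

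## Appendix C: Proof of Lemma 6

We drop the subscript $i$ from $G,p,P,\Delta$ and $n$. By (9) and Lemma 1(a), except with probability $e^{-p}$,

$$
\|Gv\|\le\Delta\sqrt p\,\|v\|\quad\text{for all $2k$-sparse }v. \tag{17}
$$

Let $\mathcal T$ be the family of sets $T\subseteq[n]$ with $|T|\le k$ and

$$
|T\setminus\operatorname{supp}z|\le\frac k\Delta+(P-|T|)\frac{\Delta}{L_i}.
$$

For $b\le k$ we have $\binom nb\le e^{bL_i+k}$, and there are at most $2^k$ choices for $T\cap\operatorname{supp}z$. By (9), the number of sets in $\mathcal T$ of size $a$ is thus at most

$$
(2e)^k\exp\big(kL_i/\Delta+(P-a)\Delta\big)=\exp\big((P-a)\Delta+O(p)\big).
$$

Let $\mathcal V_T$ be the span of $z$ and the coordinate vectors indexed by $T$. It has dimension at most $a+1$, and its vectors are $2k$-sparse. Apply Lemma 1(b) to it with $R=\Delta$ and $\eta^2=\Delta^4e^{-\Delta}$. The resulting probability is at most $\exp(-(p-a-1)\Delta+O(p\ln\Delta))$.

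Since $p-P\ge\zeta p/2$ and $\Delta\to\infty$, the sum of these probabilities over $\mathcal T$ is at most

$$
(k+1)\exp\big(-(p-P-1)\Delta+O(p\ln\Delta)\big)\le e^{-p}.
$$

So with probability at least $1-2e^{-p}$, we have both (17) and

$$
\|Gv\|\ge\eta\sqrt p\,\|v\|\quad\text{for all }T\in\mathcal T,\ v\in\mathcal V_T. \tag{18}
$$

Now let $z'\ne z$ be admissible. Put

$$
\varrho=\|z'-z\|,\qquad\tau=\varrho^2\Delta e^{-\Delta}/k,\qquad T=\{j:|z_j'|^2>\tau\}.
$$

Outside $\operatorname{supp}z$, at most $k/\Delta$ entries of $z'$ have squared modulus above $e^\Delta\tau=\varrho^2\Delta/k$. By (11), at most $(P-|T|)\Delta/L_i$ entries have squared modulus in $(\tau,e^\Delta\tau]$. Hence $T\in\mathcal T$.

Let $z''$ be the part of $z'$ outside $T$. Then $\|z''\|^2\le k\tau=\varrho^2\Delta e^{-\Delta}\le\varrho^2/4$, and $z'-z-z''\in\mathcal V_T$. By (17) and (18),

$$
\frac{\|G(z'-z)\|}{\sqrt p}\ge\frac{\eta\varrho}{2}-\Delta\|z''\|\ge\varrho\,e^{-\Delta/2}\Big(\frac{\Delta^2}{2}-\Delta^{3/2}\Big)\ge\varrho\,e^{-\Delta/2}.\qquad∎
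$$

## Appendix D: Proof of Lemma 7

Write $D=D_1+D_2$, where $D_1$ keeps the columns of $D$ that have at most $\sqrt{2k}$ nonzero entries. Then

$$
\eta\|D_1\|\le\|A'D_1\|\le\|A'D\|.
$$

The matrix $D_2$ has at most $\sqrt{2k}$ nonzero columns, so its rows are $\sqrt{2k}$-sparse. The rows of $D_1$ are $2k$-sparse. Therefore

$$
\eta\|D_2\|\le\|D_2B'^T\|\le\|DB'^T\|+R\|D_1\|.
$$

Combining these gives $\|D\|\le(\eta^{-1}+R\eta^{-2})\|A'D\|+\eta^{-1}\|DB'^T\|$. The claim follows from $\eta\le R$. ∎

## References

[1] Y. Shabara, C. E. Koksal and E. Ekici, "How long to estimate sparse MIMO channels," arXiv:2101.07287, 2021.

[2] S. Jokar and V. Mehrmann, "Sparse representation of solutions of Kronecker product systems," arXiv:0902.4587, 2009.

[3] M. F. Duarte and R. G. Baraniuk, "Kronecker compressive sensing," *IEEE Trans. Image Process.*, 2012.

[4] I. Roth, A. Flinth, R. Kueng, J. Eisert and G. Wunder, "Hierarchical restricted isometry property for Kronecker product measurements," arXiv:1801.10433, 2018.

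[5] Y. He and G. Joseph, "Hierarchical multi-stage recovery framework for Kronecker compressed sensing," *ICLR*, 2026.

[6] G. Dasarathy, P. Shah, B. N. Bhaskar and R. Nowak, "Sketching sparse matrices," arXiv:1303.6544, 2013.

[7] N. Verzelen, "Minimax risks for sparse regressions: Ultra-high dimensional phenomenons," arXiv:1008.0526, 2010.

[8] G. Reeves and M. Gastpar, "Approximate sparsity pattern recovery: Information-theoretic lower bounds," arXiv:1002.4458, 2010.

[9] G. Reeves, J. Xu and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," arXiv:1903.05046, 2019.

[10] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[11] S. A. Goreinov and E. E. Tyrtyshnikov, "The maximal-volume concept in approximation by low-rank matrices," *Contemp. Math.*, vol. 280, 2001.

[12] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inf. Theory*, 2014.

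[13] A. K. Fletcher, S. Rangan and V. K. Goyal, "Ranked sparse signal support detection," arXiv:1110.6188, 2011.

[14] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, 2008.
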